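# A single cause-specific AUC bounds the volume under the ROC surface: limits of screening with stochastically ordered biomarkers and competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume under the ROC surface (VUS) has been proposed for screening biomarkers against ordinal competing risks, because cause-specific measures may miss part of the association. We determine how much they can miss when a biomarker is stochastically ordered across the $K$ event statuses. Let $A$ be the area under the ROC curve (AUC) comparing the most severe event with the event-free group, and let $d=(2A-1)^{1/2}$. For every $K$ and $d$, we find the exact largest and smallest VUS over all such biomarkers and all orderings of the statuses. For $K=3$ the largest is $1/6+d^2/2+d^3/3$. In contrast, the VUS in the correct ordering can exceed its null value by as little as order $d^K$, and this exponent is sharp. Under independent censoring, screening by $A$ alone therefore retains every stochastically ordered biomarker that meets the VUS signal condition, however rare the intermediate events are. For weak signals, and over a model allowing arbitrarily rare intermediate events, its sample size is minimax up to constants that do not depend on $K$. We give examples in which it finds the active biomarker among exponentially many, while VUS screening fails.

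**Keywords** Biomarker evaluation · Minimax lower bound · Stochastic order · Sure screening property · Total positivity

## 1 Introduction

A screening procedure should discard most of a large set of covariates while keeping the active ones with probability tending to one (Fan and Lv 2008). For censored outcomes, such procedures have been built on Cox's model (Zhao and Li 2012) and on Kendall's $\tau$ (Song et al. 2014). With competing risks, one can screen for each cause separately (Chen et al. 2022).

Qu and Cheng (2023) considered competing events ordered by severity, and biomarkers with an ordinal relationship to the event status. They argued that contrasting one event with the event-free group may be inadequate here, and screened by the time-dependent VUS of Zhang et al. (2022). Suppose that the VUS of each active biomarker differs from $1/6$ by at least a multiple of $n^{-\kappa}$, and that all three statuses have probabilities bounded away from zero. Their theorems then allow $p$ covariates with $\log p=o(n^{1-2\kappa})$. They left the maximum of the six possible VUS values for future study.

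We ask how far these guarantees can be improved when "ordinal" means stochastically ordered. The answer rests on a sharp inequality: the AUC between the two extreme statuses controls the VUS in every ordering, for any number of statuses. For such biomarkers, the condition on the intermediate event can be dropped. The signal condition can also be weakened, since a biomarker with AUC signal $n^{-\kappa}$ may have VUS signal only $n^{-3\kappa/2}$. A matching lower bound shows that the resulting rate cannot be improved.

Relations between the VUS and pairwise AUCs have been studied by Clémençon et al. (2013) and Hsu and Chen (2016). Bounds such as the smallest AUC between adjacent classes do not approach the null value $1/K!$ as the signal vanishes, so they cannot compare weak signals. Joe (2000) and Turvey (2026) studied ranking probabilities of independent variables without an order restriction. For two stochastically ordered samples, the power $3/2$ appears in the variance bounds of Birnbaum and Klose (1957). Our main proof borrows a determinant identity for paths (Stanley 1996) and the total nonnegativity of matrices of unit interval orders (Skandera and Reed 2003). The lower curve in Theorem 1 is the clique density function of Razborov (2008) and Reiher (2016), and that half of the theorem can also be deduced from their results. To our knowledge, the sharp upper bound and the consequences for screening are new.

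Section 2 gives the inequalities and the procedure. Section 3 gives the screening guarantees and lower bounds, and Sect. 4 some numerical values. All proofs are in the Supplementary Material at the end.

## 2 Method

### 2.1 Volume under the ROC surface and the cause-specific AUC

Let $K\ge3$. Let $T$ be the time to the first of $K-1$ competing events, and let $\epsilon$ be its cause, numbered from most to least severe. The status at a fixed time $t_0$ is $D=\epsilon$ if $T\le t_0$, and $D=K$ otherwise. Put $\pi_k=P(D=k)>0$.

For a single covariate, let $F_k$ be its distribution function given $D=k$. We take each $F_k$ to be continuous; breaking ties at random achieves this and preserves the order relations below. For independent $Y_k\sim F_k$ and a permutation $\sigma$, define

$$V_\sigma=P(Y_{\sigma(1)}<\dots<Y_{\sigma(K)}),\qquad A=P(Y_1<Y_K),\qquad \Gamma=\max_\sigma|K!\,V_\sigma-1|.$$

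The VUS is $V=V_{\rm id}$, and $A$ is the cause-specific AUC for the most severe event (Saha and Heagerty 2010).

We call the covariate *ordinal* if $F_1\ge F_2\ge\dots\ge F_K$. We call it *bracketed* if $F_1\ge F_k\ge F_K$ for every $k$. The second requirement is weaker, and the two agree when $K=3$. In either case $A\ge1/2$, and we set $d=(2A-1)^{1/2}$.

Define

$$\overline V_K(d)=\sum_{j=0}^K\frac{d^j(1-d)^{K-j}}{(K-j)!},\qquad \underline V_K(d)=\binom rK x^K+\binom r{K-1}x^{K-1}y .$$

Here $r=\lfloor d^{-2}\rfloor$, and $x>y\ge0$ solve $rx+y=1$ and $rx^2+y^2=d^2$. We put $\underline V_K(0)=1/K!$.

**Theorem 1** *For every bracketed covariate and every permutation $\sigma$,*

$$\underline V_K(d)\le V_\sigma\le\overline V_K(d).$$

*For each $K\ge 3$ and $d\in[0,1]$, both bounds are attained by ordinal covariates: the upper bound with $\sigma$ the identity, and the lower bound with $\sigma$ the reversal.*

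**Corollary 1** *For every bracketed covariate, $d^2\le\Gamma$ and $\min(\Gamma,1)\le2K^2d^2$.*

Thus, for bracketed covariates, the largest deviation among the six VUS values is equivalent to $A-1/2$ up to constants. The VUS in the correct ordering can be much less sensitive.

**Theorem 2** *For every ordinal covariate,*

$$K!\,V-1\ge2(K-1)^{1-K}(A-1/2)^{K/2}.$$

*The exponent is sharp: for every $d\in[0,1]$, some ordinal covariate has $K!\,V-1=(K-1)d^K$. When $K=3$, every ordinal covariate satisfies*

$$\frac16+\frac{d^3}{12}\le V\le\frac16+\frac{d^2}2+\frac{d^3}3,\tag{1}$$

*and the constant $1/12$ cannot be increased.*

Sharpness of the exponent comes from the *tail marker*. For independent uniform variables $U_k$ on $(0,1)$, it is given by

$$Y_1=U_1,\qquad Y_k=U_k+I(U_k>1-d)\quad(k\ge2).\tag{2}$$

The highest values of this biomarker rule out the most severe event, and its other values carry no information.

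### 2.2 Screening procedure

Let $C$ be the censoring time, with survival function $G$ and Kaplan–Meier estimator $\hat G$. We observe $n$ independent copies of $(X,\eta,\mathbf Z)$, where $X=\min(T,C)$, $\eta=I(T\le C)\epsilon$ and $\mathbf Z=(Z_1,\dots,Z_p)$. A subscript $l$ refers to the covariate $Z_l$.

We use the weighted AUC estimator of Blanche et al. (2013),

$$\hat A_l=\frac{\sum_{i,j}\hat w_i\,I(X_j>t_0)\,I(Z_{il}<Z_{jl})}{\sum_{i,j}\hat w_i\,I(X_j>t_0)},\qquad \hat w_i=\frac{I(X_i\le t_0,\eta_i=1)}{\hat G(X_i-)},$$

with $\hat A_l=1/2$ if the denominator is zero. Given a signal level $\gamma\in(0,1]$, the selected set is

$$\hat{\mathcal M}=\{l:|\hat A_l-1/2|\ge\gamma/(8K^2)\}.$$

Subjects with an intermediate event by $t_0$ enter only through $\hat G$. The direction of the association need not be known.

## 3 Sure screening property and its limits

Let $\mathcal M^*$ be the set of active covariates, and let $s=|\mathcal M^*|$.

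**Condition 1** $C$ is independent of $(T,\epsilon,\mathbf Z)$, $T$ has a continuous distribution, and $G$ is continuous on $[0,t_0]$ with $G(0)=1$. Moreover, $G(t_0)\min(\pi_1,\pi_K)\ge\delta>0$.

**Condition 2** For each $l\in\mathcal M^*$, either $Z_l$ or $-Z_l$ is bracketed, and $\Gamma_l\ge\gamma$.

No lower bound is placed on $\pi_2,\dots,\pi_{K-1}$. When $K=3$, the signal condition $|V_l-1/6|\ge c_0n^{-\kappa}$ of Qu and Cheng (2023) implies $\Gamma_l\ge6c_0n^{-\kappa}$. The quantities $K$, $\gamma$ and $\delta$ may all depend on $n$.

**Theorem 3** *Under Condition 1, for every $l$ and $0<x\le1$,*

$$P(|\hat A_l-A_l|\ge x)\le8\exp(-n\delta x^2/576).\tag{3}$$

*Suppose that Condition 2 also holds, and put $\beta=8\exp\{-n\delta\gamma^2/(384^2K^4)\}$. Then*

$$P(\mathcal M^*\subset\hat{\mathcal M})\ge1-s\beta,\qquad P\Big(|\hat{\mathcal M}|\le\frac{16K^2}{\gamma}\sum_{l=1}^p|A_l-1/2|\Big)\ge1-p\beta.$$

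*If, in addition, each inactive covariate is independent of $D$, then $P(\hat{\mathcal M}=\mathcal M^*)\ge1-p\beta$.*

For the lower bound, let $\mathcal P$ be the set of laws that satisfy Condition 1 and have exactly one active covariate. That covariate is ordinal with $K!\,V-1\ge\gamma$. The remaining covariates are independent of one another and of everything else.

**Theorem 4** *Let $K\ge3$, $0<\gamma\le1/8$ and $0<\delta\le1/3$. For every selection rule $\tilde{\mathcal M}$ and every $b\ge1$,*

$$\inf_{P\in\mathcal P}P(\mathcal M^*\subset\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le b)\le(b/p)^{1/2}\exp(1200\,n\delta\gamma^2/K^4).$$

Take $b=p^{1/2}$ and let $p$ be large. Theorems 3 and 4 then show that the minimax sample size over $\mathcal P$ is, up to universal constants,

$$n\asymp\frac{K^4\log p}{\delta\gamma^2}.$$

The least favourable laws have very rare intermediate events.

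The last result shows that VUS screening can fall short of this rate by a power of $n$. Without censoring before $t_0$, the estimator of Qu and Cheng (2023) is the usual multi-sample U-statistic, which we denote by $\hat V_{\sigma,l}$.

**Theorem 5** *Fix $K\ge3$, $0<\kappa<1/2$ and $0\le\rho<1$, and let $n,p\to\infty$. Suppose that $T$ is continuous, there is no censoring before $t_0$, $\pi_2=n^{-\rho}/K$, and the other statuses are equally likely. Let $Z_1$ be the tail marker (2) with $d^2=n^{-\kappa}$, and let the other covariates be independent uniform noise.*

*(i) If $\log p=o(n^{1-2\kappa})$, then $P(\hat{\mathcal M}=\{1\})\to1$ with $\gamma=n^{-\kappa}$.*

*(ii) If $n^{1-\rho-K\kappa}=o(\log p)$, then the score $|\hat V_{{\rm id},l}-1/K!|$ ranks $p^{1-o_P(1)}$ noise covariates above $Z_1$.*

*(iii) If $n^{1-\rho-2\kappa}=o(\log p)$, the same is true of $\max_\sigma|\hat V_{\sigma,l}-1/K!|$, where the maximum is over any fixed set of orderings containing the identity.*

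For example, take $K=3$, equally likely statuses and $1/3<\kappa<1/2$. The VUS then fails for every sequence $p\to\infty$, while the AUC tolerates exponentially many covariates. Using several orderings can restore the population signal, by Corollary 1. Part (iii) shows that it does not remove the cost of a rare intermediate event.

## 4 Numerical illustration

Table 1 evaluates the bounds for two competing events. The entries come from the formulas and involve no simulation.

**Table 1** Bounds on the VUS of an ordinal covariate when $K=3$

| $A$ | 0.55 | 0.60 | 0.75 | 0.90 | 1 |
|---|---|---|---|---|---|
| Exact minimum over all orderings | 0.120 | 0.080 | 0 | 0 | 0 |
| Lower bound (1), correct ordering | 0.169 | 0.174 | 0.196 | 0.226 | 0.250 |
| Exact maximum | 0.227 | 0.296 | 0.535 | 0.805 | 1 |

Since $\overline V_3(1/2)=1/3$, an ordinal biomarker with a VUS of at least $1/3$ has an AUC of at least $5/8$. In the other direction, an ordinal biomarker can separate the most severe event perfectly from the event-free group and still have a VUS of only $1/4$.

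## 5 Discussion

For stochastically ordered biomarkers, the intermediate events add to the description of accuracy, but they are not needed for sure screening.

Some order restriction is essential. If $F_1=F_3$ and $F_2$ is concentrated near their median, then $A=1/2$ while $V$ is close to $1/4$. The formal theorem of Qu and Cheng (2023) covers such a covariate, and Theorem 3 does not.

A different reading of "ordinal" for $K=3$ is that $P(D=1\mid Z=z)$ decreases in $z$ and $P(D=3\mid Z=z)$ increases. Section S6 shows that then $|V-1/6|\le4(A-1/2)/\pi_2$. By (3), the AUC again suffices when $\pi_2$ is bounded away from zero.

The constants in Theorems 3 and 4 are far apart, and we make no claim about power at small sample sizes. We have also not found the exact minimum of $V$ in the correct ordering for each $d$. Theorem 2 gives its order as $d\to0$ and, for $K=3$, the best constant in a cubic bound.

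## Supplementary Material

Let $Q_k$ be the quantile function of $F_k$, and let $U_1,U_2,\dots$ be independent uniform variables. We write $[z^K]$ for the coefficient of $z^K$ in a power series. The elementary and complete homogeneous symmetric polynomials are $e_m$ and $h_m$.

### S1 Proofs of Theorem 1 and Corollary 1

*Step 1: reduction to the extreme statuses.* Represent $Y_{\sigma(i)}$ as $Q_{\sigma(i)}(U_i)$. Since $Q_1\le Q_k\le Q_K$,

$$P\{Q_K(U_i)<Q_1(U_{i+1})\ \forall i<K\}\le V_\sigma\le P\{Q_1(U_i)\le Q_K(U_{i+1})\ \forall i<K\}.\tag{4}$$

Let $u_1<\dots<u_N$ be an ordered uniform sample. Define $N\times N$ matrices by

$$W_{ij}=N^{-1}I\{Q_1(u_i)\le Q_K(u_j)\},\qquad B_{ij}=N^{-1}-W_{ij},$$

and let $v=N^{-1/2}(1,\dots,1)'$. Then $W+B=vv'$, and $B$ is strictly lower triangular.

The quantities $v'B^{K-1}v$ and $v'W^{K-1}v$ are V-statistics with bounded kernels. As $N\to\infty$, they converge almost surely to the left and right sides of (4), respectively. Likewise $v'Wv\to A$.

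*Step 2: the eigenvalues of $W$.* Each row of $NW$ consists of zeros followed by ones, and the position of the first one is nondecreasing down the rows. Every square submatrix has the same form. Such a submatrix either has a zero row, or has two equal rows, or is upper triangular with unit diagonal. Hence all minors of $W$ are nonnegative.

By the Gantmacher–Krein theorem, a square matrix with nonnegative minors has only real nonnegative eigenvalues (see Ando 1987). Denote them by $\lambda=(\lambda_1,\dots,\lambda_N)$. Their sum is $\operatorname{tr}W=1$.

Since $\det(I\pm zB)=1$, the matrix determinant lemma gives, for small $z$,

$$\det(I+zW)=\det(I-zB+zvv')=1+\sum_{m\ge1}z^m\,v'B^{m-1}v,$$

$$1=\det(I-zW+zvv')=\det(I-zW)\Big(1+\sum_{m\ge1}z^m\,v'W^{m-1}v\Big).$$

Therefore $v'B^{m-1}v=e_m(\lambda)$ and $v'W^{m-1}v=h_m(\lambda)$. In particular,

$$d_N^2:=\sum_i\lambda_i^2=2h_2(\lambda)-1\to d^2.$$

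*Step 3: the upper bound.* For $m\ge2$ we have $\sum_i\lambda_i^m\le d_N^m$. The coefficients of $\exp(\sum_mc_mz^m)$ are increasing in the nonnegative numbers $c_m$. Thus

$$h_K(\lambda)=[z^K]\exp\Big(z+\sum_{m\ge2}\frac{z^m}m\sum_i\lambda_i^m\Big)\le[z^K]\frac{e^{(1-d_N)z}}{1-d_Nz}=\overline V_K(d_N).$$

Letting $N\to\infty$ gives the upper bound.

*Step 4: the lower bound.* Consider all nonnegative vectors in $\mathbb R^N$ with sum $1$ and sum of squares $d_N^2$. Among those minimizing $e_K$, choose one that minimizes $e_3$.

Suppose that it has three coordinates $a>b\ge c>0$. For small $\zeta>0$, the polynomial $(t-a)(t-b)(t-c)+\zeta$ has three positive roots. They have the same sum and sum of squares as $a,b,c$, and their product is $abc-\zeta$. Substituting them lowers $e_3$ by $\zeta$. It changes $e_K$ by $-\zeta$ times $e_{K-3}$ of the remaining coordinates, so it does not increase $e_K$. This contradicts the choice of the vector.

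Hence all positive coordinates, except possibly the smallest, are equal. It follows that $e_K(\lambda)\ge\underline V_K(d_N)$.

The function $\underline V_K$ is continuous on $(0,1]$. Also, $K!\,\underline V_K(d)$ is the probability that $K$ independent draws from the distribution $(x,\dots,x,y)$ are distinct. Therefore

$$1-\binom K2d^2\le K!\,\underline V_K(d)\le1,\tag{5}$$

which gives continuity at $0$. Letting $N\to\infty$ proves the lower bound.

*Step 5: attainment.* Choose disjoint subintervals of $[0,1]$, called blocks, with lengths $\mu_j$. Let $F_k$ have density $1$ outside the blocks. Within each block, let it have density $K$ on the $k$th of $K$ equal pieces and $0$ elsewhere. This *block marker* is ordinal, and $d^2=\sum_j\mu_j^2$.

If $Y_1<\dots<Y_K$, then consecutive runs of these variables occupy successive blocks and gaps. A run of length $i$ contributes $\mu^i/i!$ in a gap of length $\mu$, and $\mu^i$ in a block of length $\mu$. For the reversed ordering, each block can hold at most one variable. With $\mu_0=1-\sum_{j\ge1}\mu_j$, this gives

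$$V=[z^K]\,e^{\mu_0z}\prod_{j\ge1}(1-\mu_jz)^{-1},\qquad V_{\rm rev}=[z^K]\,e^{\mu_0z}\prod_{j\ge1}(1+\mu_jz).\tag{6}$$

One block of length $d$ gives $V=\overline V_K(d)$. Blocks of lengths $x,\dots,x,y$ give $V_{\rm rev}=\underline V_K(d)$. For $d=0$, use no blocks. ∎

*Proof of Corollary 1.* The average of $K!\,V_\sigma-1$ over the $K!/2$ orderings that place $1$ before $K$ is $2A-1$. Hence $\Gamma\ge d^2$.

For the second claim, we may assume $2K^2d^2<1$. The coefficients of $z^j$ in $e^{-z}/(1-z)$ are $1$ for $j=0$, are $0$ for $j=1$, and lie in $[0,1/2]$ for $j\ge2$. Since $\overline V_K(d)=[z^K]\,e^z\,e^{-dz}/(1-dz)$,

$$K!\,\overline V_K(d)-1\le\frac12\sum_{j\ge2}(Kd)^j=\frac{K^2d^2}{2(1-Kd)}\le2K^2d^2.$$

Together with (5) and Theorem 1, this gives $\Gamma\le2K^2d^2$. ∎

### S2 Proof of Theorem 2

*Step 1: a triangle inequality.* Let

$$S_k=\{(w,v):0<w<v<1,\ Q_k(v)<Q_{k+1}(w)\}.$$

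Its area is $a_k=P(Y_k<Y_{k+1})-1/2$. The set $S$ defined in the same way from $Q_1$ and $Q_K$ has area $A-1/2$.

Take positive numbers $\theta_1,\dots,\theta_{K-1}$ with sum one, and put $z_k=v-(v-w)\sum_{j<k}\theta_j$. Thus $z_1=v$ and $z_K=w$. If $(w,v)\in S$, then $Q_k(z_k)<Q_{k+1}(z_{k+1})$ for some $k$, so that $(z_{k+1},z_k)\in S_k$. The linear map $(w,v)\mapsto(z_{k+1},z_k)$ has Jacobian $\theta_k$. Hence $A-1/2\le\sum_ka_k/\theta_k$, and optimizing over the $\theta_k$ gives

$$(A-1/2)^{1/2}\le\sum_{k=1}^{K-1}a_k^{1/2}.\tag{7}$$

*Step 2: general $K$.* Induction using $F_k\ge F_{k+1}$ gives

$$P(Y_1<\dots<Y_k\le z)\ge\frac{F_k(z)^k}{k!},\qquad P(z<Y_{k+1}<\dots<Y_K)\ge\frac{\{1-F_{k+1}(z)\}^{K-k}}{(K-k)!}.$$

Integrate the second bound against the left side of the first, integrate by parts, and apply the first bound. The result is

$$V\ge\iint I\{Q_k(v)<Q_{k+1}(w)\}\,\frac{v^{k-1}(1-w)^{K-k-1}}{(k-1)!\,(K-k-1)!}\,dv\,dw.$$

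The region $v<w$ contributes $1/K!$. On $S_k$, the integrand is at least $\min(v,1-w)^{K-2}/(K-2)!$. The set $\{w<v,\ \min(v,1-w)\le t\}$ has area at most $t^2$. Consequently,

$$V-\frac1{K!}\ge\frac1{(K-2)!}\int_0^{\sqrt{a_k}}(K-2)t^{K-3}(a_k-t^2)\,dt=\frac{2(K-1)}{K!}\,a_k^{K/2}.$$

By (7), some $k$ has $a_k\ge(A-1/2)/(K-1)^2$. This proves the first claim.

The tail marker (2) is ordinal and has $A=(1+d^2)/2$. For it, the events $\{Y_1<\dots<Y_K\}$ and $\{U_1<\dots<U_K\}$ can differ only when every $U_k$ exceeds $1-d$. Given that this happens, their probabilities are $1/(K-1)!$ and $1/K!$. Hence $K!\,V-1=(K-1)d^K$.

*Step 3: $K=3$.* Put $f(u)=F_1\{Q_2(u)\}-u$ and $g(u)=u-F_3\{Q_2(u)\}$. Then $0\le f(u)\le1-u$ and $0\le g(u)\le u$, with $\int f=a_1$ and $\int g=a_2$. Moreover,

$$V=\int_0^1(u+f)(1-u+g)\,du\ge\frac16+\int_0^1(1-u)f\,du+\int_0^1ug\,du.$$

Under the constraints on $g$, the last integral is smallest when $g(u)=u\,I(u\le\sqrt{2a_2})$. It is therefore at least $(2a_2)^{3/2}/3$. The integral of $(1-u)f$ is bounded symmetrically. Convexity and (7) now give

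$$V-\frac16\ge\frac{(2a_1)^{3/2}+(2a_2)^{3/2}}3\ge\frac{d^3}{12}.$$

Equality holds, with $d=1$, when $Y_1,Y_2,Y_3$ are uniform on $(0,2)$, $(0,1)\cup(3,4)$ and $(2,4)$. The upper bound in (1) is $\overline V_3(d)$. ∎

### S3 Proof of Theorem 3

Put $m=n\delta$ and $\tau=x/3$. We may assume $m\tau^2\ge64$, because otherwise the right side of (3) exceeds one.

*Step 1: the censoring weights.* For $t\le t_0$, let $R(t)=\sum_iI(X_i\ge t)$ and $R_0(t)=\sum_iI(T_i>t_0,C_i>t)$. Then $R_0\le R$, and $R_0(t)/G(t)$ is a martingale with mean $n\pi_K$. Let $E$ be the event that $R_0(t)\ge n\pi_KG(t)/2$ for all $t\le t_0$. Doob's inequality, combined with the Chernoff bound for the binomial variable $R_0(t_0)$, gives $P(E^c)\le e^{-m/8}$.

Let $N_C$ count the observed censorings, and put $\Lambda=-\log G$. For $\theta=\pm m\tau/32$, define the predictable process

$$H(t)=\theta\log\{1-1/R(t)\}\quad\text{if }R(t)\ge n\pi_KG(t)/2,$$

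and $H(t)=0$ otherwise. The process

$$M(t)=\exp\Big\{\int_0^tH\,dN_C-\int_0^t(e^H-1)R\,d\Lambda\Big\}$$

is a nonnegative local martingale starting at one (Andersen et al. 1993).

On $E$ we have $R\ge m/2$, and so $1\le|\theta|\le R/2$. Taylor's theorem then gives

$$R\{(1-1/R)^\theta-1\}\le-\theta+8\theta^2/R.$$

Also on $E$,

$$\int_0^{t_0}\frac{d\Lambda}{R}\le\frac{2}{n\pi_K}\int_0^{t_0}\frac{d\Lambda}{G}\le\frac2m.$$

Hence $\log M\ge\theta\log(\hat G/G)-16\theta^2/m$ on $E$. The maximal inequality for $M$, applied with both signs of $\theta$, yields

$$P\Big(E,\ \sup_{t\le t_0}|\log\{\hat G(t)/G(t)\}|\ge\tau\Big)\le2e^{-m\tau^2/64}.$$

*Step 2: the event-free group.* Condition on which subjects have $X_j>t_0$, and on the data of all other subjects. This fixes the weights $\hat w_i$. The covariate values of the subjects with $X_j>t_0$ remain independent with law $F_K$, and on $E$ there are at least $m/2$ of them.

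By Hoeffding's inequality, outside $E^c$ and a further event of probability at most $2e^{-m\tau^2}$, the estimate $\hat A_l$ is within $\tau$ of

$$\tilde A=\sum_i\hat w_i\{1-F_K(Z_{il})\}\Big/\sum_i\hat w_i,$$

provided that the denominator is positive. Step 3 ensures this.

*Step 3: the cause-1 group.* Let $\omega_i=G(t_0)I(X_i\le t_0,\eta_i=1)/G(X_i)$. These variables lie in $[0,1]$ and have mean $\mu=G(t_0)\pi_1\ge\delta$. The variables $\omega_i\{1-F_K(Z_{il})-A_l\}$ have mean zero, absolute value at most $1$, and variance at most $\mu$. The Chernoff and Bernstein inequalities give

$$P\Big(\sum_i\omega_i\le\frac{n\mu}2\Big)\le e^{-m/8},\qquad P\Big(\Big|\sum_i\omega_i\{1-F_K(Z_{il})-A_l\}\Big|\ge\frac{n\mu\tau}2\Big)\le2e^{-m\tau^2/10}.$$

Outside these events, the $\omega$-weighted mean of $1-F_K(Z_{il})$ is within $\tau$ of $A_l$.

Outside the exceptional events of Step 1, $G(t_0)\hat w_i=\omega_ie^{\xi_i}$ with $|\xi_i|\le\tau$. Along the path of weights $\omega_ie^{t\xi_i}$, $0\le t\le1$, the derivative of the weighted mean is a covariance of absolute value at most $\tau/2$. So $|\tilde A-A_l|\le3\tau/2$, and $|\hat A_l-A_l|<x$. The exceptional probabilities sum to at most $8e^{-m\tau^2/64}$, which proves (3).

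*Step 4: screening.* Changing the sign of a covariate leaves $\Gamma_l$ and $|A_l-1/2|$ unchanged. By Corollary 1, every active covariate therefore has $|A_l-1/2|\ge\gamma/(4K^2)$.

Apply (3) with $x=\gamma/(16K^2)$. An active covariate whose estimation error is below $x$ is selected. A selected covariate whose error is below $x$ has $|A_l-1/2|>x$. Union bounds give the remaining claims. ∎

### S4 Proof of Theorem 4

*The active covariate.* Put $r=\lfloor K(K-1)/(8\gamma)\rfloor$ and $\theta=2/r$. Then $r\ge6$ and $\theta\le28\gamma/K^2$.

Start from the block marker with $r$ equal blocks filling $[1/4,3/4]$. Write the first generating function in (6) as $\exp(z+\sum_{m\ge2}z^m\sum_{j\ge1}\mu_j^m/m)$, and keep only the term $m=2$. This shows that

$$K!\,V-1\ge\binom K2\frac1{4r}\ge\gamma.$$

The distribution functions of this marker equal $u$ outside $[1/4,3/4]$, and they are within $\theta/4$ of $u$ inside it. Replace the first and last of them by

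$$F_1(u)=u+\theta\min(u,1-u),\qquad F_K(u)=u-\theta\min(u,1-u).$$

This increases $F_1$ and decreases $F_K$. The covariate therefore remains ordinal, and $V$ does not decrease. The two new densities are $1\pm\theta\operatorname{sign}(1/2-u)$.

*The outcomes.* For $0<\zeta\le1/3$, let $\pi_1=\pi_K=(1-\zeta)/2$, and share the probability $\zeta$ among the intermediate statuses. Given $D$, let $T$ be independent of the covariates. It is uniform on $(t_0/2,t_0)$ if $D<K$, and on $(t_0,2t_0)$ if $D=K$. Let $C=2t_0$ with probability $3\delta$, and let $C$ be uniform on $(0,t_0/2)$ otherwise.

Place the active covariate in position $j$, and make all other covariates independent and uniform. The resulting law belongs to $\mathcal P$. As $\zeta\to0$, the law of the sample converges in total variation to the law $P_j$ with $\zeta=0$. It suffices to bound the probabilities under the $P_j$.

*The comparison.* Let $P_0$ have the same outcomes as $P_j$, with all covariates independent and uniform. Under $P_j$, the $j$th covariate of a censored subject has distribution $(F_1+F_K)/2$, which is uniform. Thus

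$$\frac{dP_j}{dP_0}=\prod_{i=1}^n\{1+\theta\xi_i\operatorname{sign}(1/2-Z_{ij})\}.$$

Here $\xi_i$ equals $1$ for a cause-1 event observed by $t_0$, equals $-1$ if $X_i>t_0$, and equals $0$ otherwise. The second moment of this ratio under $P_0$ is $(1+3\delta\theta^2)^n$.

Let $E_j=\{j\in\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le b\}$, so that $\sum_jP_0(E_j)\le b$. By the Cauchy–Schwarz inequality,

$$\frac1p\sum_{j=1}^pP_j(E_j)\le(b/p)^{1/2}(1+3\delta\theta^2)^{n/2}\le(b/p)^{1/2}\exp(1176\,n\delta\gamma^2/K^4).\qquad∎$$

### S5 Proof of Theorem 5

Condition 1 holds with $\delta=1/K$. By Corollary 1, Condition 2 holds with $\gamma=d^2$. Part (i) therefore follows from Theorem 3.

Put $m=n^{1-\rho}$. Let $\alpha=d^K$ in part (ii), and let $\alpha=d^2$ in part (iii). By Theorem 2 and Corollary 1, respectively, the population score of $Z_1$ is $O(\alpha)$. In both parts $m\alpha^2=o(\log p)$. We can thus choose $x_n\to0$ such that

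$$\alpha=o(x_n),\qquad mx_n^2\to\infty,\qquad mx_n^2=o(\log p).$$

With probability tending to one, all class sizes $n_k$ are at least $m/(2K)$, and $n_2\le m$. Condition on statuses with these properties. Each $\hat V_{\sigma,l}$ is then unbiased. By the Efron–Stein inequality, its variance is at most $\sum_k1/n_k\le2K^2/m$, whatever the class distributions are. Hence the score of $Z_1$ is $o_P(x_n)$.

For a noise covariate, let $q_n$ be the conditional probability that $\hat V_{{\rm id},l}-1/K!\ge x_n$. Define

$$\phi(u)=\frac{u(1-u)^{K-2}}{(K-2)!},\qquad\psi=\phi-\int_0^1\phi,\qquad c=\int_0^1\psi^2>0.$$

For large $n$, change the density in class 2 to $1+2x_n\psi/c$, and leave the other classes uniform. This raises $V$ to $1/K!+2x_n$. By Chebyshev's inequality, the event defining $q_n$ then has probability at least $1/2$.

The likelihood ratio of this change has second moment $(1+4x_n^2/c)^{n_2}$. The Cauchy–Schwarz inequality therefore gives

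$$q_n\ge\tfrac14\exp(-4mx_n^2/c)=p^{-o(1)}.$$

The noise covariates are conditionally independent. With probability tending to one, at least $(p-1)q_n/2=p^{1-o(1)}$ of them have a score of at least $x_n$. All of these outrank $Z_1$. ∎

### S6 The inequality in Sect. 5

Let $F=\sum_k\pi_kF_k$. Monotonicity of $P(D=1\mid Z)$ and $P(D=3\mid Z)$ implies $F_1\ge F\ge F_3$. Hence $\int F_1\,dF\le A$ and $\int F_3\,dF\ge1-A$, so that $\int(F_1-F_3)\,dF\le2A-1$. We also have

$$dF_2\le\frac{dF}{\pi_2},\qquad|F_2-F|\le\frac{F_1-F_3}{\pi_2},\qquad0\le F_1(1-F_3)-F(1-F)\le F_1-F_3.$$

Integration by parts gives

$$V-\frac16=\int\{F_1(1-F_3)-F(1-F)\}\,dF_2-\int(F_2-F)(1-2F)\,dF.$$

Each of the two terms is at most $(2A-1)/\pi_2$ in absolute value. ∎
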